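# A Statistical–Computational Gap in Local Spatial Feature Selection, with Application to Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Local spatial feature selection (LSFS) seeks a partition of a spatial domain together with the features that are active in each region. Existing theory fixes the number $q_0$ of active features and the length $L$ of the boundary. We let both grow and ask how many observations an efficient method needs. Statistically, the two costs add. With $q$ candidate features, $n\gg L^2+q_0\log q$ suffices, and either task alone is solvable in polynomial time at this sample size. Computationally, they multiply. We construct a semidefinite estimator that attains the minimax rate in polynomial time when, in addition, $n\gg q_0L\sqrt{\log q}$. Under a bipartite planted clique conjecture, polynomial-time recovery of the partition, the features or the coefficients fails in the sparse regime when $n\ll q_0L/\log q$. The spanning tree posterior can then be consistent although no efficient algorithm samples from it. Running time $q^{O(t)}$ lowers the threshold by a factor $\sqrt t$. An unconditional bound for low-degree polynomials matches the order of this curve, even with independent features, no noise and regions free of bottlenecks.

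## 1 Introduction

### 1.1 Motivation

Huang, Peng, Sang and Lu (2026), hereafter HPSL, introduced a Bayesian LSFS model to relate a protein to the expression of 17957 genes across a tumor section. The regression coefficient is sparse and is constant on each of several unknown contiguous regions. They prove posterior consistency. They also argue that partitioning and selection are harder to compute together than separately, and they design an informed reversible jump sampler for this reason.

Their theory treats the number of active features and the length of the boundary as constants. Neither need be small. Their data analysis allows 50 genes per region with $n=4169$, and tissue types can be finely interleaved. Effects may also change sign, as in their simulation, where two adjacent regions have coefficients $(1,-1)$ and $(-1,1)$. When these properties occur together, each task seems to require the answer to the other. Small neighborhoods hold too few observations to select features, and in large neighborhoods the effects cancel.

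This suggests a question. *Is the joint problem intrinsically harder to compute than its two parts, and if so, how much extra data does an efficient method need?*

### 1.2 Related work

**Spatially clustered regression.** Luo et al. (2021), Huang and Sang (2025) and HPSL study posterior contraction under spanning tree priors, without guarantees on running time. A natural efficient approach divides the domain into about $L^2$ blocks and applies the Lasso or the group Lasso (Lounici et al., 2011). The standard guarantees need order $q_0$ observations per block, hence $q_0L^2$ in total.

**Sparse mixtures.** If locations are discarded, LSFS becomes mixed sparse regression, which has a computational barrier near $n=q_0^2$ (Fan et al., 2018; Brennan and Bresler, 2020; Arpino and Venkataramanan, 2023). Kong et al. (2020) and Jain et al. (2023) study dense mixtures observed in batches. Xiang and Zhou (2026) relate multi-source learning with unknown signs to sparse principal component analysis (PCA). The closest work is Löffler et al. (2022), on clustering isotropic Gaussian vectors with sparse means. Formally inserting $L^2$ vectors and squared separation $n/L^2$ into their threshold predicts ours. Their results do not cover regression with an unknown, location-dependent design. Their lower bound also uses independent labels, which contiguity forbids.

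**Sparse PCA.** Our convex program builds on the relaxation of d'Aspremont et al. (2007) and uses a norm of Richard et al. (2014). Trade-offs between time and sample size for sparse PCA appear in Ding et al. (2024) and d'Orsi et al. (2020).

### 1.3 Contributions

We show that, for $L\le q_0\ll\sqrt q$ and up to logarithmic factors, the sample size needed by efficient LSFS methods is $q_0L$, whereas the statistical requirement is $q_0+L^2$. For example, when $q_0=L^2$, order $L^2$ observations contain the answer, but order $L^3$ are needed to compute it. The lower bound is conditional on a standard conjecture.

The upper bound comes from one convex program over all blocks. It needs no initialization, no knowledge of the feature covariance and no minimum size for individual effects. For the lower bound, we give a reduction that rules out every efficient estimator and every efficient posterior sampler. We also construct random pairs of thick, connected regions that behave like independent labels. These show that regular geometry does not help low-degree polynomials.

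Section 2 describes the model, Section 3 the algorithm, and Section 4 the theory. All proofs are in the Supplementary Material below.

## 2 Model

Let $\mathcal D=[0,1]^2$. We observe independent copies $(s_i,x_i,y_i)$ of a location $s\in\mathcal D$, a feature vector $x=(1,x_\dagger^T)^T\in\mathbb R^{q+1}$, and a response

$$y=x^T\theta_0(s)+\varepsilon,\qquad \theta_0(s)=\theta_l\quad\text{for } s\in\mathcal D_l ,$$

where $\pi_0=\{\mathcal D_1,\dots,\mathcal D_{k_0}\}$ is the true partition. Its boundary $\mathcal B$ is the set of points all of whose neighborhoods meet two regions.

For a partition $\pi=\{\mathcal C_j\}$, define its purity and the distance used by HPSL as

$$\operatorname{pur}(\pi)=\sum_j\max_l|\mathcal C_j\cap\mathcal D_l|,\qquad d(\pi,\pi_0)=2-\operatorname{pur}(\pi)-\sum_l\max_j|\mathcal C_j\cap\mathcal D_l| .$$

Note that $d(\pi,\pi_0)\ge1-\operatorname{pur}(\pi)$.

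The Bayesian model of HPSL divides $\mathcal D$ into $K^2$ square blocks $B_m$. It draws a spanning tree of the block grid, either uniformly or as the minimum spanning tree of independent uniform weights. The number of clusters $k$ is Poisson$(\lambda)$ restricted to $\{1,\dots,k_{\max}\}$, and $k-1$ uniformly chosen tree edges are deleted. A cluster with $n_j$ observations receives an active set $\nu$, with $|\nu|\le q_{\max}$, with probability proportional to $\exp\{-|\nu|\alpha(n_j)\}$. The intercept is always included. Given the selected design $X_j$, the coefficients have prior $N\{0,\gamma n\sigma^2(X_j^TX_j)^\dagger\}$. The likelihood is Gaussian with a fixed working variance $\sigma^2$.

## 3 A semidefinite algorithm for LSFS

The algorithm uses $q_0$, $L$, the constant $A$ of Section 4.2, and an integer $1\le t\le q_0$ that controls its running time. It uses three independent samples of size $n$, a convention that affects only constants. Put

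$$n_t=L^2+q_0\log q+q_0L\sqrt{\log q/t}. \tag{1}$$

Call a vector $t$-sparse if it has at most $t$ nonzero entries, and define

$$\|U\|_{(t)}=\inf\Big\{\sum_r\|a_r\|\,\|b_r\|:\ U=\sum_ra_rb_r^T,\ \text{all } a_r,b_r\ t\text{-sparse}\Big\}.$$

For $t=1$ this is the entrywise $\ell_1$ norm.

**Step 1 (convex fit).** Let $K=\lceil L(n/n_t)^{1/4}\rceil$ and $n_b=\lfloor n/(2AK^2)\rfloor$. Let $I_m$ index the first $n_b$ observations of the first sample that fall in $B_m$. If there are fewer, set $I_m=\emptyset$. Let $\mathcal F_t$ be the set of matrices $\Theta=(b_1,\dots,b_{K^2})$ for which some $U,V$ satisfy

$$\begin{pmatrix}U&\Theta\\ \Theta^T&V\end{pmatrix}\succeq0,\qquad \max_mV_{mm}\le1,\qquad \operatorname{tr}U\le A^3,\qquad \|U\|_{(t)}\le 4A^3q_0/t. \tag{2}$$

Minimize $(n_bK^2)^{-1}\sum_m\sum_{i\in I_m}|y_i-x_i^Tb_m|$ over $\mathcal F_t$ to accuracy $1/n$. Write $\check\theta(s)=\check b_m$ for $s\in B_m$.

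**Step 2 (centers).** Fix a small constant $\delta_0<1/(12A)$. Call $\check b_m$ *popular* if $\{s:\|\check\theta(s)-\check b_m\|\le2\delta_0\}$ has area at least $1/(2A)$. Choose a maximal set $\bar\theta_1,\dots,\bar\theta_{\hat k}$ of popular columns with pairwise distances above $6\delta_0$.

**Step 3 (partition).** Consider maps $z:\mathcal D\to\{1,\dots,\hat k\}$ obtained by labelling the leaves of a dyadic quadtree of depth at most $\lceil\log_2\sqrt n\rceil$. Let $|z|$ be the number of leaves. On the second sample, let $\hat z$ minimize

$$\sum_i\{y_i-x_i^T\bar\theta_{z(s_i)}\}^2+\kappa|z|$$

for a large constant $\kappa$. Its level sets form $\hat\pi$; they are not forced to be connected.

**Step 4 (selection).** Let $\tau=\kappa\sqrt{\log q/n}$. On the third sample, let $\hat\theta_l$ minimize

$$n^{-1}\sum_{i:\hat z(s_i)=l}(y_i-x_i^Tb)^2+2\tau\|b\|_1\quad\text{over }\|b\|\le A.$$

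Return $\hat\theta(s)=\hat\theta_{\hat z(s)}$.

The norm $\|U\|_{(t)}$ is the least sum of nuclear norms over decompositions of $U$ into matrices supported on $t\times t$ submatrices. Step 1 is therefore a semidefinite program of size $(nq^t)^{O(1)}$. Step 3 is the usual dynamic program for dyadic trees (Scott and Nowak, 2006). The total time is $(nq^t)^{O(1)}$, which is polynomial for $t=1$. As is customary, we ignore arithmetic precision.

## 4 Theoretical results

### 4.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, $|\cdot|$ for area or cardinality, and $N(\mathcal B,\delta)$ for the covering number by balls of radius $\delta$. Unmarked integrals are over $\mathcal D$. The relation $a\ll b$ means $a/b\to0$. Positive constants $c,C$ depend only on quantities declared fixed. Throughout, $n,q\to\infty$, while $L\ge1$ and $q_0\le q$ may vary with $n$. Probability statements are uniform over the models satisfying the assumptions below.

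### 4.2 Assumptions and main theorems

Fix $A\ge4$.

**Assumption 1.** The density of $s$ lies between $1/A$ and $A$.

**Assumption 2.** Each $\mathcal D_l$ is a connected Borel set with $|\mathcal D_l|\ge1/A$, and $N(\mathcal B,\delta)\le L/\delta$ for $0<\delta\le1$.

**Assumption 3.** Each $\theta_l$ is $q_0$-sparse with $\|\theta_l\|\le A$, and $\|\theta_l-\theta_{l'}\|\ge1/A$ for $l\ne l'$.

**Assumption 4.** Given $s$, every unit vector $a$ satisfies $\|a^Tx\|_{\psi_2}\le A$ and $\mathbb E(a^Tx)^2\ge1/A$. Given $(s,x)$, the noise is $N\{0,\sigma_0^2(s)\}$ with $\sigma_0(s)\le A$.

These parallel Assumptions 1–4 of HPSL, with their covering constant named $L$. Our features are sub-Gaussian rather than bounded, and we control all directions rather than only sparse ones. Their distribution may vary arbitrarily with location. The total signal is bounded, so individual effects may be of order $q_0^{-1/2}$.

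**Theorem 1.** *Under Assumptions 1–4, if $n\gg n_t$, then $\mathbb P(\hat k=k_0)\to1$ and*

$$d(\hat\pi,\pi_0)=O_P\Big(\frac L{\sqrt n}\Big),\qquad \int\|\hat\theta-\theta_0\|^2=O_P\Big(\frac{q_0\log q}n+\frac L{\sqrt n}\Big). \tag{3}$$

The rates in (3) do not involve $t$. Only the sample size at which they begin does. For $t=q_0$, the last term of (1) is at most the sum of the other two, so $n\gg L^2+q_0\log q$ suffices with unlimited computation. If all nonzero effects are at least $c/\sqrt{q_0}$ in absolute value, thresholding $\hat\theta_l$ at half that level makes $o_P(q_0)$ selection errors.

**Remark 1.** The coefficient rate in (3) is minimax when $q_0^2\le q$ and $L\ge200$. The first term is the usual sparse regression bound (Raskutti et al., 2011), obtained by taking $k_0=1$. The second is verified in Section S.6.

**Remark 2.** Neither task alone needs the product term. Given the partition, Step 4 requires only $n\gg q_0\log q$. Given $q_1$ features that include all active ones, the partition is recovered in polynomial time when $n\gg L^2+q_1$; see Section S.6.

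The posterior does not need the product term either. The next theorem replaces the hyperparameter conditions of HPSL by ones suited to growing $q_0$ and $L$.

**Theorem 2.** *Suppose Assumptions 1–4 hold with $k_0=2$, and $n\gg L^2+q_0\log(qn)$. Fix $k_{\max}\ge2$, $\gamma$ and $\sigma^2$, and take $q_{\max}=q_0$. Let $K$ be a power of two, $\alpha\ge0$ nondecreasing, and $\lambda\le1$, with*

$$L\ll K\ll\sqrt n,\qquad q_0\alpha(n)\ll n,\qquad\log(1/\lambda)\ll n .$$

*Under either tree prior and for every fixed $\delta>0$, the posterior probability of $\{\operatorname{pur}(\pi)\ge1-\delta\}$ tends to one in probability.*

We turn to lower bounds. Divide the rows of an $N\times q$ binary matrix into $a$ equal groups. Under the null, the entries are independent fair bits. Under the alternative, one uniformly chosen row from each group and a uniformly chosen set $S$ of $q_0$ columns have all their common entries set to one. The following is the $k$-part bipartite planted clique assumption of Brennan and Bresler (2020, Conjecture 2.3).

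**Conjecture 1.** *If $N$ and $q$ are polynomially related, $a\ll\sqrt N$ and $q_0\ll\sqrt q$, then no randomized polynomial-time test has both error probabilities tending to zero.*

**Theorem 3.** *Assume Conjecture 1. Suppose $q_0^2\ll q\le L^{O(1)}$ and*

$$(L^2+q_0)\log q\ll n\ll q_0L/\log q. \tag{4}$$

*Fix $\delta>0$ and $k_{\max}$. No randomized polynomial-time algorithm achieves any one of the following with probability tending to one, uniformly over the models satisfying Assumptions 1–4 with $k_0=2$:*

1. *a partition with at most $k_{\max}$ clusters and purity at least $1/2+\delta$;*
2. *a set of at most $q_0$ features containing a fraction $\delta$ of the active features;*
3. *a field $\hat\theta$ with $\int\|\hat\theta-\theta_0\|^2\le(1-\delta)\int\|\theta_0\|^2$.*

*Here partitions and fields must be evaluable at any location in polynomial time.*

The one-cluster partition has purity at least $1/2$, and the zero field attains the third goal with $\delta=0$. Thus efficient methods cannot improve on trivial answers. The window (4) is nonempty when $\log^2q\ll L\ll q_0/\log^2q$. Its upper end is within a factor $\log^{3/2}q$ of the threshold in Theorem 1 for $t=1$.

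A draw from the posterior of Theorem 2 would achieve the first goal. This gives the following consequence.

**Corollary 1.** *In the setting of Theorem 3, tune the posterior as in Theorem 2. No polynomial-time algorithm outputs a partition whose law given the data has expected total variation distance $o(1)$ from the posterior, uniformly over the models with $k_0=2$.*

This covers informed reversible jump samplers with any efficiently computed proposals and starting point.

The regions used to prove Theorem 3 are joined by very thin corridors, and the features are correlated. One might hope that a condition excluding bottlenecks, like Assumption 2.2 of HPSL at scale $1/L$, removes the difficulty. The next two results address this.

**Proposition 1.** *For $L\ge200$ there is a random function $f:\mathcal D\to\{\pm1\}$ with the following properties. Its two level sets satisfy Assumption 2. They are the images, under a homeomorphism of $\mathcal D$ with bi-Lipschitz constant $2$, of two interlocking combs whose teeth and spines have width of order $1/L$. For every measurable $g$ with $|g|\le1$,*

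$$\mathbb E\Big(\int fg\Big)^{2j}\le(Cj/L^2)^j,\qquad j\ge1. \tag{5}$$

Inequality (5) is the bound satisfied by $L^2$ cells with independent signs.

Let $v\in\mathbb R^q$ have a uniform support of size $q_0$ and independent entries $\pm q_0^{-1/2}$ on it. Fix $\rho\in[1/2,1]$. Under $\mathbb P$, draw $f$ and $v$ independently. Then draw $n$ observations with $s$ uniform, $x_\dagger\sim N(0,I_q)$, and

$$y=\rho f(s)v^Tx_\dagger+\varepsilon,\qquad\varepsilon\sim N(0,1-\rho^2).$$

Under $\mathbb Q$, the response is instead standard normal and independent of $(s,x)$.

**Theorem 4.** *Suppose $q_0^2\le q^{1-\delta}$ for a fixed $\delta>0$, $200\le L\le\sqrt n$, and $1\le D\le n$. If $n\sqrt D\ll q_0L\log q$, then*

$$\sup_T\frac{|\mathbb E_{\mathbb P}T-\mathbb E_{\mathbb Q}T|}{\sqrt{\operatorname{Var}_{\mathbb Q}T}}\to0 .$$

*The supremum is over nonconstant polynomials $T$ of degree at most $D$ in the features, whose coefficients are arbitrary square-integrable functions of the locations and responses.*

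**Remark 3.** Theorem 4 is unconditional and includes the noiseless case $\rho=1$. With $D=t\log q$, its condition is $n\ll q_0L\sqrt{\log q/t}$, which is exactly the last term of (1). Degree $D$ is commonly read as running time $e^{O(D)}$ (Hopkins, 2018), although that reading is a heuristic. On this reading Theorem 1 is sharp for each $t$, since a consistent estimator distinguishes $\mathbb P$ from $\mathbb Q$ on held-out data.

## Conclusion

Partitioning and feature selection have additive statistical costs. Subject to Conjecture 1, the efficient solution of both together has a multiplicative cost, and the semidefinite estimator attains it up to logarithms. The hard instances have many weak effects that change sign across a long boundary.

Several questions remain. For regions without bottlenecks we have a low-degree bound but no reduction. We have not treated exact support recovery, or lower bounds when $q_0^2>q$. The estimator has not been studied numerically.

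## Supplementary Material

We use standard sub-Gaussian and Bernstein inequalities (Vershynin, 2018), and symmetrization and contraction (Ledoux and Talagrand, 1991).

### S.1 Preliminary lemmas

A closed square that avoids $\mathcal B$ lies in one region. A ball of radius $\delta$ meets at most 16 grid squares of side $\delta$. Hence

$$\text{at most }16L/\delta\text{ grid squares of side }\delta\text{ meet }\mathcal B. \tag{S.1}$$

Write $\|H\|^*_{(t)}=\max|a^THb|$, the maximum being over $t$-sparse unit vectors. By definition, $|\langle U,H\rangle|\le\|U\|_{(t)}\|H\|^*_{(t)}$.

**Lemma S.1.** *Let $t\ge1$ be an integer.*

*(a) Every vector $a$ satisfies $\|aa^T\|_{(t)}\le(\|a\|+\|a\|_1/\sqrt t)^2$.*

*(b) Let $g_1,\dots,g_N\in\mathbb R^{q+1}$ be independent, with $\|a^Tg_m\|_{\psi_2}\le1$ for unit $a$. For $u\ge0$, with probability at least $1-2e^{-u}$,*

$$\Big\|\sum_m(g_mg_m^T-\mathbb Eg_mg_m^T)\Big\|^*_{(t)}\le C\big\{\sqrt{N(t\log q+u)}+t\log q+u\big\}.$$

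*Proof.* (a) Sort the entries by magnitude and split $a$ into consecutive pieces $a^{(j)}$ of $t$ entries. Then $\|a^{(j+1)}\|\le\|a^{(j)}\|_1/\sqrt t$, and $\|aa^T\|_{(t)}\le(\sum_j\|a^{(j)}\|)^2$.

(b) Take a $1/4$-net of the unit sphere on each support. This loses a factor at most two and leaves at most $\{9(q+1)\}^{2t}$ pairs $(a,b)$. Apply Bernstein's inequality to the sub-exponential variables $(a^Tg_m)(b^Tg_m)$ and take a union bound. ∎

**Lemma S.2.** *Assign a sign to each cell of the $M\times M$ grid, and let $0<\eta\le1/(3M)$. There is $f:\mathcal D\to\{\pm1\}$ with connected level sets that differs from these signs on area at most $4M\eta$, and whose boundary satisfies $N(\mathcal B,\delta)\le6M/\delta$. If $\eta=1/K$ and $M$ divides $K$, the level sets form a contiguous block partition.*

*Proof.* Let $\{f=1\}$ be the union of the following sets:

- the spine $[0,\eta]\times[0,1]$;
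- the teeth $[0,1-\eta]\times[j/M,j/M+\eta]$, for $0\le j<M$;
- for each positive cell with lower left corner $w$, the square $w+[0,1/M-\eta]^2$.

This set is connected. From a point of its complement, move straight up to the strip of height $\eta$ at the top of its row, and then move right to $\{s_1>1-\eta\}$. The path stays in the complement, so the complement is connected. When $\eta=1/K$, the same paths run through adjacent blocks.

The altered area is at most $(3M+1)\eta$. The boundary lies in at most $6M$ unit segments, each covered by at most $1/\delta$ balls of radius $\delta$. ∎

### S.2 Proof of Theorem 1

**Step 1.** Put $\eta=(n_t/n)^{1/4}\to0$. Then $L/K\le\eta$, $K\le2L/\eta$ and $K^2/n\le4\eta^2$. In particular, $n_bK^2\ge cn$. We show that

$$\mathbb E\int\|\check\theta-\theta_0\|^2\le C\eta. \tag{S.2}$$

Let $\Theta^\circ$ have as its $m$th column the value of $\theta_0$ at the center of $B_m$. Then $\Theta^\circ=\Psi Z$, where $\Psi=(\theta_1,\dots,\theta_{k_0})$ and the columns of $Z$ are standard basis vectors. Take $U=\Psi\Psi^T$ and $V=Z^TZ$. Since $k_0\le A$, Lemma S.1(a) shows that (2) holds, so $\Theta^\circ\in\mathcal F_t$. Every column of every $\Theta\in\mathcal F_t$ satisfies $\|b_m\|^2\le V_{mm}\operatorname{tr}U\le A^3$.

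Condition on the block containing each observation. Let $\xi_i$ be independent signs, and let $G$ have columns $g_m=\sum_{i\in I_m}\xi_ix_i$. These columns are independent, with sub-Gaussian constant $C\sqrt{n_b}$.

For $\Theta\in\mathcal F_t$, factor the matrix in (2) as $U=FF^T$, $V=EE^T$ and $\Theta=FE^T$. Cauchy–Schwarz gives

$$|\langle\Theta,G\rangle|\le\|E\|_F\|F^TG\|_F\le K\langle U,GG^T\rangle^{1/2}.$$

Moreover,

$$\langle U,GG^T\rangle\le Cn_bK^2\operatorname{tr}U+\|U\|_{(t)}\|GG^T-\mathbb EGG^T\|^*_{(t)} .$$

Integrating the tail bound in Lemma S.1(b) yields

$$\mathbb E\sup_{\mathcal F_t}\langle\Theta,G\rangle^2\le CK^2n_b\big\{K^2+q_0K\sqrt{\log q/t}+q_0\log q\big\}\le CK^2n_bn_t/\eta^2. \tag{S.3}$$

Define

$$R_n(\Theta)=(n_bK^2)^{-1}\sum_m\sum_{i\in I_m}\big(|y_i-x_i^Tb_m|-|\varepsilon_i|\big),$$

and let $R$ be its conditional mean. By symmetrization, contraction and (S.3),

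$$\mathbb E\sup_{\mathcal F_t}|(R_n-R)(\Theta)-(R_n-R)(0)|\le\frac{4\,\mathbb E\sup_{\mathcal F_t}|\langle\Theta,G\rangle|}{n_bK^2}\le C\eta .$$

By (S.1), $R(\Theta^\circ)\le CL/K$. The fitted matrix therefore satisfies $\mathbb ER(\check\Theta)\le C\eta$.

For real $u$, conditionally on $(s,x)$,

$$\mathbb E|\varepsilon+u|-\mathbb E|\varepsilon|=\int_0^{|u|}\mathbb P(|\varepsilon|<w)\,dw\ge c\min(u^2,|u|).$$

Assumption 4 and the Paley–Zygmund inequality give $\mathbb P(|a^Tx|\ge c\|a\|\mid s)\ge c$. The columns are bounded, and the conditional location density on each block is at least $K^2/A^2$. Hence

$$R(\check\Theta)\ge c\sum_{m:I_m\ne\emptyset}\int_{B_m}\|\check b_m-\theta_0\|^2 .$$

By Chebyshev's inequality, each $I_m$ is empty with probability at most $4AK^2/n\le C\eta^2$. This proves (S.2).

**Step 2.** By (S.2), with probability tending to one the set $\mathcal E=\{s:\|\check\theta(s)-\theta_0(s)\|>\delta_0\}$ has area below $1/(2A)$. On this event, $\check\theta(s)$ is popular for every $s\in\mathcal D_l\setminus\mathcal E$. Also, every popular column lies within $3\delta_0$ of some $\theta_l$, because its defining set contains a point outside $\mathcal E$.

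Since $12\delta_0<1/A$, exactly one center is chosen near each $\theta_l$. Thus $\hat k=k_0$ and, after relabelling, $\|\bar\theta_l-\theta_l\|\le3\delta_0$. Condition on a first sample for which this holds.

**Step 3.** For $s\in\mathcal D_l$ and $l'\ne l$, let $\Delta=(y-x^T\bar\theta_{l'})^2-(y-x^T\bar\theta_l)^2$. Given $s$, this variable has sub-exponential norm at most $C$. Its mean is at least $A^{-1}(A^{-1}-3\delta_0)^2-C\delta_0^2\ge c$, if $\delta_0$ is small. So there is a constant $\beta>0$ with $\mathbb E(e^{-\beta\Delta}\mid s)\le1-c$.

Let $e(z)$ be the area mislabelled by $z$. Let $S(z)$ be the residual sum of squares of $z$ minus that of the true labelling. Then $\mathbb Ee^{-\beta S(z)}\le e^{-cne(z)}$.

There are at most $(4A)^j$ labelled trees with $j$ leaves, so $\sum_ze^{-\beta\kappa|z|}\le1$ for large $\kappa$. Bounding the term at $\hat z$ by the sum over all $z$ gives

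$$\mathbb E\exp\{cne(\hat z)-\beta S(\hat z)-\beta\kappa|\hat z|\}\le1 .$$

By Jensen's inequality and the definition of $\hat z$, every fixed $z^\circ$ satisfies

$$cn\,\mathbb Ee(\hat z)\le\beta\,\mathbb ES(z^\circ)+\beta\kappa|z^\circ|\le C\{ne(z^\circ)+|z^\circ|\}.$$

Form $z^\circ$ by splitting each square that meets $\mathcal B$, down to the maximal depth, and labelling each leaf by its center. By (S.1), $|z^\circ|\le CL\sqrt n$ and $e(z^\circ)\le CL/\sqrt n$. Hence $\mathbb Ee(\hat z)\le CL/\sqrt n$. Since $d(\hat\pi,\pi_0)\le2e(\hat z)$, the first rate in (3) follows.

**Step 4.** Condition also on the second sample, with $e(\hat z)\le1/(2A)$, and fix $l$. Put $w_i=1\{\hat z(s_i)=l\}$, and let $X$ have rows $w_ix_i^T$. Put $h_i=w_ix_i^T\{\theta_0(s_i)-\theta_l\}$ and $\|\cdot\|_n^2=\|\cdot\|^2/n$. Then $\mathbb E\|h\|_n^2\le Ce(\hat z)$ and $\mathbb EX^TX/n\succeq cI$.

Apply Lemma S.1 with sparsity $\lfloor c_1n/\log q\rfloor$ and $u=c_1n$, for a small constant $c_1$. With probability tending to one,

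$$\|Xa\|_n^2\ge c\|a\|^2-C\tau^2\|a\|_1^2\quad\text{for all }a. \tag{S.4}$$

For large $\kappa$, Bernstein's inequality also gives $\|X^T\varepsilon/n\|_\infty\le\tau/2$ with probability tending to one.

Write $a=\hat\theta_l-\theta_l$. We have $\|\theta_l\|_1-\|\hat\theta_l\|_1\le2\sqrt{q_0}\|a\|-\|a\|_1$. Comparing the objective at $\hat\theta_l$ and at $\theta_l$ therefore gives

$$\tfrac12\|Xa\|_n^2+\tau\|a\|_1\le H:=2\|h\|_n^2+4\tau\sqrt{q_0}\,\|a\| .$$

Here $H=o_P(1)$, because $\|a\|\le2A$. By (S.4), $c\|a\|^2\le2H+CH^2\le3H$ with probability tending to one. Thus $\|a\|^2\le C(\|h\|_n^2+q_0\tau^2)$. Finally,

$$\int\|\hat\theta-\theta_0\|^2\le\max_l\|\hat\theta_l-\theta_l\|^2+4A^2e(\hat z),$$

which proves (3). ∎

### S.3 Proof of Theorem 2

Put $H=K^2+q_0\log(qn)=o(n)$. There are at most $e^{CH}$ models, each consisting of a partition and its active sets. For a given model, let $P$ be the projection onto its design space, which has rank $r\le Cq_0$. Integrating out the coefficients gives a marginal likelihood proportional to

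$$(1+\gamma n)^{-r/2}\exp\Big\{-\frac{\gamma n}{2\sigma^2(1+\gamma n)}\|(I-P)y\|^2\Big\}.$$

Let $b=(I-P)\mu$, where $\mu$ is the vector of true means. Conditional Gaussian tail bounds and a union bound give $|b^T\varepsilon|\le C\|b\|\sqrt H$ and $\|P\varepsilon\|^2\le CH$ for all models, with probability tending to one. On this event,

$$\tfrac12\|b\|^2-CH\le\|(I-P)y\|^2-\|\varepsilon\|^2\le\tfrac32\|b\|^2+CH. \tag{S.5}$$

*A good model.* Take a power of two $M$ with $L\ll M\ll K$. Label the $M^2$ cells by the regions containing their centers, and apply Lemma S.2 with $\eta=1/K$. The resulting contiguous partition mislabels area $O(L/M+M/K)=o(1)$. With the true active sets, it has $\|b\|^2=o_P(n)$.

Some spanning tree induces this partition. The grid has at most $2K^2$ edges, so every tree has uniform prior probability at least $2^{-2K^2}$. The same bound holds for the minimum spanning tree, by requiring exactly the tree edges to have weights below $1/2$. The model therefore has prior probability at least

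$$c\lambda\,2^{-2K^2}K^{-2}\{e^{\alpha(n)}(q+1)\}^{-2q_0}=e^{-o(n)} .$$

*Impure models.* If $\operatorname{pur}(\pi)<1-\delta$, some cluster $\mathcal C$ has $|\mathcal C\cap\mathcal D_l|\ge\delta/k_{\max}$ for both $l=1,2$. Apply Lemma S.1(b) with $t=2q_0+1$ and $u=K^2$, and take a union bound over the $2^{K^2}$ unions of blocks. With probability tending to one, all such $\mathcal C$, both $l$ and all $t$-sparse $a$ satisfy

$$\sum_{i:s_i\in\mathcal C\cap\mathcal D_l}(a^Tx_i)^2\ge cn\|a\|^2 .$$

If $a'$ is the coefficient of $P\mu$ on $\mathcal C$, then

$$\|b\|^2\ge cn\big(\|a'-\theta_1\|^2+\|a'-\theta_2\|^2\big)\ge cn .$$

By (S.5), the posterior odds of all impure models against the good model are at most $\exp\{-cn+o_P(n)\}$. ∎

### S.4 Proof of Theorem 3

Let $M$ be the power of two in $(L/12,L/6]$. Put $N=M^2$ and $\mu=1/\{4\sqrt{\log(Nq)}\}$. Let $a$ be the least power of two with $\mu^2aq_0\ge4n$, and put $\beta^2=\mu^2aq_0/(2N)$. Condition (4) gives

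$$a\ll\sqrt N,\qquad \beta^2\ge2n/N\gg\log q .$$

It also gives $L\ll q_0\ll\sqrt q$, so $N$ and $q$ are polynomially related. We use the supposed algorithm to build a test that contradicts Conjecture 1.

*Gaussian matrices.* This part follows the Gaussianization of Ma and Wu (2015) and the rotations of Brennan and Bresler (2020). Let $\varphi_\mu$ be the $N(\mu,1)$ density. Replace each one in the input by a draw from $\varphi_\mu$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, using rejection sampling. The discarded negative part has mass at most

$$\mathbb P\{N(0,1)>\mu^{-1}\log2-\mu/2\}\le(Nq)^{-2}.$$

Up to total variation $o(1)$, the planted entries are now $N(\mu,1)$, the others are $N(0,1)$, and all are independent given the planted positions.

Multiply each group of $N/a$ rows by an orthogonal Hadamard matrix. Then multiply each row by an independent sign. The result is $\sqrt2\beta uv^T+W$, where $u$ has independent uniform signs, $v=1_S/\sqrt{q_0}$, and $W$ is standard Gaussian.

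Add and subtract a fresh standard Gaussian matrix, and divide by $\sqrt2$. This produces $Z$ and $Z'$, each equal to $\beta uv^T$ plus independent standard Gaussian noise. Under the null, both are pure noise.

*Spatial data.* Identify the $N$ rows with the cells of the $M\times M$ grid. Draw $n$ uniform locations and $n$ standard normal responses. Let $y_{(m)}$ collect the responses in cell $m$. Since

$$\mathbb Ee^{\|y_{(m)}\|^2/4}=\{1+(\sqrt2-1)/N\}^n\le e^{0.21\beta^2},$$

all cells satisfy $\|y_{(m)}\|\le\beta$ except with probability at most $Ne^{-0.04\beta^2}\to0$. On the exceptional event, accept the null. Otherwise, define the feature matrix of cell $m$ as

$$X_{(m)}=\beta^{-1}y_{(m)}Z_m^T+\big(I-\beta^{-2}y_{(m)}y_{(m)}^T\big)^{1/2}W_{(m)},$$

where $Z_m^T$ is row $m$ of $Z$ and $W_{(m)}$ is fresh standard Gaussian noise.

Under the alternative, $X_{(m)}$ equals $u_my_{(m)}v^T$ plus a standard Gaussian matrix. Given $(u,v)$, the observations are thus, up to total variation $o(1)$, independent with

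$$x_\dagger\sim N(0,I+vv^T),\qquad y\mid s,x\sim N\{u(s)v^Tx_\dagger/2,\ 1/2\},$$

where $u(s)$ is the sign of the cell containing $s$.

Apply Lemma S.2 with $\eta=1/(Mn^2)$. Replacing $u(\cdot)$ by the resulting $f$ changes the law of the sample by at most $4/n$ in total variation. Both regions of $f$ have area $1/2+o_P(1)$. Hence, with probability tending to one, the model with coefficients $(0,\pm v^T/2)^T$ satisfies Assumptions 1–4, and the algorithm succeeds on it.

*The tests.* Run the algorithm, enforcing its time limit and output format. Draw a uniform point $s'_m$ in each cell. Given $(u,v)$, the matrix $Z'$ is independent of the output and of these points.

1. Let the output be $\{\mathcal C_j\}$. Reject if
$$\max_{j,p}\Big|\sum_m1\{s'_m\in\mathcal C_j\}Z'_{mp}\Big|>2\sqrt{N\log q}.$$
The null rejection probability is at most $2k_{\max}/q$. Under the alternative, $\operatorname{pur}=\frac12+\frac12\sum_j|\int_{\mathcal C_j}f|$. So, by Chebyshev's inequality, some $j$ has $|\sum_m1\{s'_m\in\mathcal C_j\}u_m|\ge\delta N/k_{\max}$ with probability tending to one. For this $j$ and $p\in S$, the sum in the test has variance at most $N$. Its absolute mean is at least $c\beta N/\sqrt{q_0}\gg\sqrt{N\log q}$.

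2. Let the output be $\hat S$. Reject if $\sum_m\sum_{p\in\hat S}\{(Z'_{mp})^2-1\}>\delta n$. The statistic has mean $\Lambda$ and variance at most $2Nq_0+4\Lambda$. Here $\Lambda=0$ under the null, and $\Lambda\ge\delta N\beta^2\ge2\delta n$ on success. Since $Nq_0\ll n^2$, Chebyshev's inequality controls both errors.

3. Let the output be $\hat\theta$. Project its values onto the ball of radius $1/2$, which does not increase the loss. Let $\hat\theta_\dagger$ omit the intercept. Success implies $\int fv^T\hat\theta_\dagger\ge\delta/4$. Given the output and the points, $\sum_m\hat\theta_\dagger(s'_m)^TZ'_m$ is Gaussian with variance at most $N/4$. Its mean is zero under the null. Under the alternative it is at least $\delta\beta N/8$, with probability tending to one. Reject above $\delta\beta N/16$, which is much larger than $\sqrt N$.

In each case both error probabilities tend to zero, contradicting Conjecture 1. ∎

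### S.5 Proofs of Proposition 1 and Theorem 4

**Proof of Proposition 1.** We hide the periodicity of a comb by a random deformation. The idea is akin to the cloaking of perturbed lattices in Klatt et al. (2020).

Let $M=\lfloor L/40\rfloor$ and $w=1/(18M)$. Define $f_\circ=1$ for $s_1<w$, $f_\circ=-1$ for $s_1>1-w$, and $f_\circ=(-1)^{\lfloor s_2/w\rfloor}$ otherwise. The top edge takes the sign of the stripe below it. The level sets are two connected combs of area $1/2$.

Call a cell $Q$ of the $M\times M$ grid *inner* if it lies outside the two outermost layers. For inner cells, put $\phi_Q(s)=\{1-M\operatorname{dist}(s,Q)\}_+$, and let $\xi_Q$ be independent fair bits. Define

$$h=w\sum_Q\xi_Q\phi_Q,\qquad\Phi(s)=(s_1,\,s_2+h(s)),\qquad f=f_\circ\circ\Phi .$$

At most nine bumps are nonzero on any cell, so $h$ is Lipschitz with constant $9Mw=1/2$. It vanishes near the edge of $\mathcal D$. Hence $\Phi$ is a homeomorphism of $\mathcal D$ with bi-Lipschitz constant two. Its vertical derivative is at most $3/2$, so both regions have area at least $1/3$. The boundary of $f_\circ$ lies in $18M+1$ unit segments. Therefore $N(\mathcal B,\delta)\le2(18M+1)/\delta\le L/\delta$.

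If $s$ lies in an inner cell $Q$, flipping $\xi_Q$ moves $\Phi(s)$ vertically by exactly $w$, and so reverses $f(s)$. Thus $\mathbb Ef(s)=0$ on inner cells, which gives $|\mathbb E\int fg|\le8/M$. Flipping any one bit changes $\int fg$ by at most $18/M^2$, and there are at most $M^2$ bits. McDiarmid's inequality gives $\|\int fg\|_{\psi_2}\le C/M$, which implies (5). ∎

**Proof of Theorem 4.** The locations and responses have the same law under $\mathbb P$ and $\mathbb Q$, and they are independent of $(f,v)$. Let $h_r$ denote the orthonormal Hermite polynomials, and let $H_{\mathbf j}$ denote their products. Expand $T$ in these products and apply Cauchy–Schwarz. The square of the supremum is at most

$$\Gamma=\sum_{1\le|\mathbf j|\le D}\mathbb E\big\{\mathbb E_{\mathbb P}(H_{\mathbf j}\mid\text{locations, responses})\big\}^2 .$$

For one observation, given $(s,y,f,v)$, the features are $N\{\rho f(s)yv,\ I-\rho^2vv^T\}$. Consequently,

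$$\mathbb E\,e^{a^Tx_\dagger-\|a\|^2/2}=\exp\{\rho f(s)y\,a^Tv-\rho^2(a^Tv)^2/2\}.$$

Comparing coefficients in $a$ gives, for $|\mathbf j|=r$,

$$\mathbb E(H_{\mathbf j}\mid s,y,f,v)=\sqrt{r!/\mathbf j!}\;v^{\mathbf j}\{\rho f(s)\}^rh_r(y).$$

Take an independent copy $(f',v')$, and put $\zeta=v^Tv'$ and $\omega=\int ff'$. Multiply the two conditional expectations, sum over $|\mathbf j|=r$, and average over $(s,y)$. The result is $(\rho^2\zeta)^r\int(ff')^r$. Also, $\sum_rz^r\int(ff')^r=(1+\omega z)/(1-z^2)$.

The observations are independent given $(f,v)$, and $\zeta$ is symmetric and independent of $\omega$. Therefore

$$\Gamma=\sum_{1\le d\le D/2}\rho^{4d}\,\mathbb E\zeta^{2d}\ \mathbb E\,[z^{2d}]\Big(\frac{1+\omega z}{1-z^2}\Big)^n ,$$

where $[z^{2d}]$ extracts a coefficient. Apply (5) conditionally on $f'$, and use $(2j)!\ge j!\,j^j$, $d\le n$ and $L^2\le n$. The last expectation equals

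$$\sum_{j=0}^d\binom n{2j}\mathbb E\omega^{2j}\binom{n+d-j-1}{d-j}\le\sum_{j=0}^d\frac{(Cn^2/L^2)^j}{j!}\frac{(2n)^{d-j}}{(d-j)!}\le\frac{(Cn^2/L^2)^d}{d!}.$$

Let $J$ be the size of the intersection of the supports of $v$ and $v'$. Then $|\zeta|\le J/q_0$, and $\mathbb P(J\ge j)\le(q_0^2/q)^j\le q^{-\delta j}$. So $J$ is stochastically dominated by an exponential variable with rate $\delta\log q$, which gives

$$\mathbb E\zeta^{2d}\le(2d)!/(\delta q_0\log q)^{2d}.$$

Since $(2d)!/d!\le D^d$,

$$\Gamma\le\sum_{d\ge1}\Big\{\frac{Cn^2D}{(\delta q_0L\log q)^2}\Big\}^d\to0. \qquad∎$$

### S.6 Details for Remarks 1 and 2

For Remark 1, we use the classical boundary argument (Korostelev and Tsybakov, 1993). Take the comb $f_\circ$, intercepts $\pm1/2$, no active features, uniform locations, unit noise and $n\ge L^2$. On the middle half of each horizontal interface, place squares of side $n^{-1/2}\le w/2$, separated by gaps of the same size. There are at least $cL\sqrt n$ squares.

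Each square can be assigned to either region. Both regions remain connected, with area at least $1/4$. The boundary remains a curve of length at most $28M$, so Assumption 2 holds. Reassigning one square changes the law of the sample by Kullback–Leibler divergence $1/2$, and changes $\theta_0$ by squared distance $1/n$. Assouad's lemma gives risk at least $cL/\sqrt n$.

For Remark 2, keep only the $q_1$ given features and drop the last constraint in (2). Then $\langle U,GG^T\rangle\le A^3\|G\|_{\mathrm{op}}^2$. The standard bound for independent sub-Gaussian columns gives $\mathbb E\|G\|_{\mathrm{op}}^2\le Cn_b(K^2+q_1)$. Thus (S.3), and with it Steps 1–3, hold with $L^2+q_1$ in place of $n_t$.
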